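# Adaptive Experiments with Outcome-dependent Delays That Outlast the Trial: Identification and Minimax Rates in a Frailty Model with Unknown Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted response-adaptive (CARA) designs with surrogates have been analyzed assuming that the delay of the primary outcome is unrelated to its value. We drop this assumption when some outcomes are still missing at the end of the trial. Covariates and surrogates are discrete, outcomes are bounded, and delays are recorded in continuous time. The hazard of the delay is an unknown baseline times a latent frailty, which may depend on the outcome arbitrarily.

We show that the average treatment effect is identified, although neither the baseline nor the frailty law is. Suppose further that each subject in the first stage is missing with probability at most $e^{-L}$. For frailties in Bondesson's nonparametric class, we determine the minimax error over all adaptive designs up to constants in the exponent. For fixed $L$ and residual variance bound, it is $\exp\{-\Theta((\log N)^{1/3})\}$, strictly slower than with a known baseline. For arbitrary frailties, we construct honest confidence intervals whose length at outcome-independent delays is optimal up to logarithmic factors. There, root-$N$ length becomes possible at the sharp threshold $L=(0.2077\ldots)\log N$.

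## 1 Introduction

### 1.1 Motivation

Shi, Wei and Wang [1] proposed a CARA design that uses an immediate surrogate when the primary outcome is delayed or permanently missing. They leave the delay distribution unspecified, but require the delay to be independent of the outcome given the arm and covariates. They list outcome-dependent delay as a future direction. It matters in their HIV example, where viral load is measured only when the patient returns to the clinic.

If some cohort is followed until all its outcomes arrive, that cohort gives an unbiased estimate. The difficult case is when every cohort has missing outcomes. Randomization and surrogates then do not identify the average treatment effect (ATE).

The trial does record when each observed outcome arrived. We ask what these times reveal if the delay distribution stays unknown, as in [1], and each subject returns at a personal rate related to the outcome.

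We make two kinds of contribution.

1. **Methodology.** We give an inference procedure that can follow any CARA rule with a balanced first stage. It uses no instrument, no surrogacy condition, and no model for the relation between frailty and outcome.

2. **Theory.** For arbitrary frailties we prove identification. If the frailty is also bounded below, we prove uniform consistency and a rate for confidence sets (Theorem 1). Within Bondesson's class we find the order of the minimax exponent (Theorem 2). Finally, we find how much protection against outcome dependence costs when the assumption of [1] is in fact true (Theorem 3).

### 1.2 Related literature

**CARA designs and surrogates.** The efficiency bounds of [1, 2] assume ignorable delay, and those of [3] assume ignorable missingness. Armstrong [4] gives bounds over adaptive designs without delay.

**Late respondents.** Extrapolating from late respondents to nonrespondents is an old survey practice [5]. Alho [6] and Miao, Li and Sun [7] assume that the outcome has the same effect on the response odds at different calls. Response-time hazards are modeled in [8]. Latent response propensities appear in parametric models [9, 10], and in nonparametric mixtures of a known waiting-time family [11]. We know of no earlier published result that leaves both the baseline and the latent law unknown. Classical identification of the mixed proportional hazards model uses regressors independent of the frailty [12], which we do not require.

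**Analytic continuation.** Brown and Grabovsky [13] found the arcsine exponent for extrapolating a Laplace transform whose argument is known. Our Lemma 4 is a weighted version of that estimate. Rates of the form $\exp(-c\sqrt{\log N})$ also occur in support size estimation [14].

Our main difficulty is that the argument of the transform is unknown, so competing models are analytic on different domains. We borrow strong subadditivity of capacity [15], separation of singularities [16], and auxiliary polynomials from Diophantine geometry [17].

## 2 Problem setup

There are $T$ stages, with $n_t=r_tN$ subjects in stage $t$. A subject has covariates $X\in\mathcal X$. Under arm $a\in\{0,1\}$ the subject has a surrogate $S(a)\in\mathcal S$, an outcome $Y(a)\in[0,1]$ and a delay $D(a)\in(0,\infty]$. Subjects are i.i.d., the sets $\mathcal X,\mathcal S$ are finite, and $|\mathcal S|\ge2$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

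A design assigns the arm $A$ using the subject's covariates, observed data on earlier subjects, and external randomization. The surrogate is seen immediately. A stage-$t$ subject is followed for time $w_t$, where
$$1=w_1\ge w_2\ge\dots\ge w_T\ge0.$$
We observe $(D,Y)$ exactly when $D\le w_t$. Let $T_0$ be the last stage with $w_t>0$. A *stratum* is a value $j=(a,x,s)$ of $(A,X,S)$.

**Assumption 1.** In each stratum $j$ there is a latent frailty $U\in(0,\infty)$ such that
$$\mathbb P(D>d\mid Y,U)=\exp\{-U\Lambda_j(d)\},\qquad 0\le d\le1.$$
The unknown baseline $\Lambda_j$ is continuous and nondecreasing, with $\Lambda_j(0)=0$ and $\Lambda_j(1)=1$.

The joint law of $(Y,U)$ is unrestricted. Nothing is assumed after time 1, so permanent missingness is allowed. Constant $U$ covers the ignorable delays of [1] in continuous time, whenever the delay law is continuous and the response rate lies in $(0,1)$.

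Fix $0<p_0\le1/(2|\mathcal X||\mathcal S|)$. We use the following classes.

* $\mathcal P(L,\sigma)$ contains the laws satisfying Assumption 1 for which every stratum has $U\ge L$, $\operatorname{Var}(Y)\le\sigma^2$ and $\mathbb P(X=x,S(a)=s)\ge p_0$. A good surrogate makes $\sigma$ small.
* $\mathcal I(L,\sigma)\subset\mathcal P(L,\sigma)$ contains the *ignorable* laws, for which $Y$ and $U$ are independent in every stratum.
* $\mathcal B(L,\sigma)\subset\mathcal P(L,\sigma)$ contains the laws whose frailties lie in Bondesson's class. This means that, for some $\beta\ge L$ and some measure $\Pi$ on $(0,\infty)$,
$$b(z):=-\log\mathbb Ee^{-zU}=\beta z+\int\frac{z}{z+t}\,\Pi(dt).\tag{1}$$
The class includes constants, shifted gamma, inverse Gaussian, positive stable and log-normal laws, and their independent sums [18]. The law of $Y$ given $U$ is still restricted only by the variance bound.
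* $\mathcal B(L,\sigma,V)\subset\mathcal B(L,\sigma)$ also requires $V\le-\log\mathbb P(D>1)\le4V$ in every stratum.

Throughout, $L_0\le L\le\log N$ for a fixed $L_0>0$, and $0<\sigma\le1/2$. The level $\alpha\in(0,1/4]$ is fixed and $N$ is large. Constants $c,C>0$ depend only on $L_0,p_0,r_1,T,|\mathcal X|,|\mathcal S|$ and $\alpha$.

## 3 Design objective

The objective in [1] is an asymptotic variance. Here a root-$N$ rate need not exist, so we study
$$R_N(\mathcal M)=\inf_{\text{designs}}\ \inf_{\widehat\tau}\ \sup_{P\in\mathcal M}\mathbb E|\widehat\tau-\tau|.$$
We also study confidence sets that are *honest* over $\mathcal M$, meaning that their coverage is at least $1-\alpha$ at every law in $\mathcal M$.

Within a stratum, the data estimate an initial arc of the curve
$$z\mapsto\big(\mathbb Ee^{-zU},\ \mathbb E[Y(1-e^{-zU})]\big).$$
Its endpoint at $z=\infty$ is $(0,\mathbb EY)$. Because $\Lambda_j$ is unknown, we see the arc without its parametrization. The task is to recover the endpoint.

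## 4 Proposed CARA strategy

Let $\eta=(\log N)^2/N$ and
$$\mathcal F=\big\{\mathbb 1(D>d),\ (Y-m)\mathbb 1(d<D\le1):\ d,m\in[0,1]\big\}.$$
A law $Q$ in a working model $\mathcal M$ is *compatible* if, in every stratum, the stage-1 empirical measure $\mathbb P_n$ satisfies
$$|\mathbb P_nf-Qf|\le\sqrt{\eta\,Qf^2}+\eta\qquad\text{for all }f\in\mathcal F.$$

**Algorithm 1.**

1. *Stage 1.* Assign each arm with probability $1/2$.
2. *Stages 2 to $T$.* Use any adaptive rule.
3. *Completion.* For each compatible $Q$ and each $t\le T_0$, replace a missing stage-$t$ outcome in stratum $j$ by $\mathbb E_Q[Y\mid j,D>w_t]$. Let $\widehat\mu_j(Q)$ be the completed stratum mean over these stages.
4. *Averaging.* With empirical frequencies from all stages, set
$$\widehat\tau(Q)=\sum_{x,s}\widehat p(x)\big\{\widehat p(s\mid1,x)\widehat\mu_{1,x,s}(Q)-\widehat p(s\mid0,x)\widehat\mu_{0,x,s}(Q)\big\}.$$
5. *Inference.* Let $\mathcal C$ be the set of points within $C_1/\sqrt N$ of some $\widehat\tau(Q)$, for a sufficiently large constant $C_1$. Report $\mathcal C$, its convex hull $\mathrm{CI}$, and the midpoint $\widehat\tau$ of $\mathrm{CI}$.

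If a stratum is empty or no law is compatible, report zero. The set $\mathcal C$ is a projection of a Borel set, so the quantities below are measurable after completion.

## 5 Theoretical investigation

We first place no shape restriction on the frailty.

**Theorem 1 (Identification and consistency).**

*(a) Under Assumption 1, the law of the stage-1 data of Algorithm 1 determines $\tau$.*

*(b) Take $\mathcal M=\mathcal P(L,\sigma)$. Then $\mathcal C$ is honest over $\mathcal M$. Uniformly over $\mathcal M$, both $\mathbb E|\widehat\tau-\tau|$ and the expected length $\mathbb E|\mathrm{CI}|$ tend to zero.*

*(c) In the setting of (b), with probability at least $1-N^{-2}$, the Lebesgue measure of $\mathcal C$ is at most*
$$\exp\Big\{-\frac{(\log N)^{1/4}}{2\log\log N}\Big\}.$$

Our main result gives the order of the minimax exponent in Bondesson's class.

**Theorem 2 (Minimax rate with unknown baseline).** *Let $L\le V\le\log N$ and*
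$$\mathcal E=V+L\sqrt{\frac{\log N}{V}}.$$
*Then*
$$c\big(\sigma e^{-C\mathcal E}+N^{-1/2}\big)\le R_N\big(\mathcal B(L,\sigma,V)\big)\le C\big(\sigma e^{-c\mathcal E}+N^{-1/2}\log N\big).$$
*The same bounds hold for $R_N(\mathcal B(L,\sigma))$ with $\mathcal E=(L^2\log N)^{1/3}$. Algorithm 1 with $\mathcal M=\mathcal B(L,\sigma)$ attains both upper bounds without knowing $V$.*

The surrogate enters these bounds through the factor $\sigma$. No allocation rule changes the order of the exponent.

Fix $L$ and $\sigma$. For a fixed missing fraction, the error is $\exp\{-\Theta(\sqrt{\log N})\}$. Over all missing fractions it is $\exp\{-\Theta((\log N)^{1/3})\}$. The hardest trials have few missing outcomes, since a large gap between $V$ and $L$ leaves room for very different baselines. With a known baseline, the error is at most $\exp(-c\sqrt{\log N})$ for every missing fraction (Appendix A.5). Not knowing the baseline therefore changes the rate.

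We next study intervals that must be valid under arbitrary frailty, but are evaluated when the delay is ignorable. Define
$$\kappa(\lambda)=\min_{0<\phi\le\pi/2}\Big\{\lambda\cot\frac\phi2+\frac{2\phi}\pi\Big\}.$$
This function is strictly increasing. For $\lambda\le2/\pi$, differentiation shows that its graph is the cycloid
$$\lambda=\tfrac2\pi(1-\cos\phi),\qquad\kappa=\tfrac2\pi(\phi+\sin\phi).$$
Let $\lambda^*=0.2077\ldots$ solve $\kappa(\lambda^*)=1$. Write $\bar G=\max_j\mathbb P(D>w_{T_0}\mid j)$.

**Theorem 3 (Cost of robustness at ignorable laws).** *Take $\mathcal M=\mathcal P(L,\sigma)$, and let*
$$\epsilon_N=N^{-1/2}+\sigma N^{-\kappa(L/\log N)/2}.$$

*(a) The interval of Algorithm 1 satisfies $\sup_{\mathcal I(L,\sigma)}\mathbb E|\mathrm{CI}|\le(\log N)^C\epsilon_N$. Under any design, every interval honest over $\mathcal M$ has expected length at least $(\log N)^{-C}\epsilon_N$ at some law in $\mathcal I(L,\sigma)$.*

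*(b) Consider laws in $\mathcal I(L,\sigma)$ with $\liminf L/\log N>\lambda^*$ and $\bar G(\log N)^2\to0$. Let $\widehat\tau_{\rm full}$ be the estimator in step 4 computed with all true outcomes of stages $t\le T_0$. Then*
$$\sup_{Q\ \rm compatible}|\widehat\tau(Q)-\widehat\tau_{\rm full}|=o_p(N^{-1/2}),$$
*and hence $|\mathrm{CI}|=O_p(N^{-1/2})$.*

*Suppose also that the laws of $(X,S(a),Y(a))$ are fixed, and that the stagewise assignment probabilities converge in probability to constants $e_t(a\mid x)$. Then $\sqrt N(\widehat\tau-\tau)\rightsquigarrow\mathcal N(0,\mathbb V)$, where*
$$\mathbb V=\operatorname{Var}\big(\mathbb E[Y(1)-Y(0)\mid X]\big)+\sum_a\mathbb E\left[\frac{\operatorname{Var}(\mathbb E[Y(a)\mid X,S(a)]\mid X)}{\sum_{t\le T}r_te_t(a\mid X)}+\frac{\operatorname{Var}(Y(a)\mid X,S(a))}{\sum_{t\le T_0}r_te_t(a\mid X)}\right].$$

Here $\mathbb V$ is the efficiency bound of [1] with every outcome of stages $t\le T_0$ observed. Under the conditions of (b), all outcome-dependent explanations that fit the data give the same estimate to first order. For fixed $\sigma$ and $\limsup L/\log N<\lambda^*$, part (a) rules out root-$N$ length.

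## 6 Illustration: how much missingness can be tolerated

Suppose that $\sigma$ is fixed and each stage-1 subject is missing with probability at most $N^{-\lambda}$. Without Assumption 1, honest intervals need length of order $N^{-\lambda}$ even at some ignorable laws. The reason is that missing outcomes can be changed without changing the data [19]. Theorem 3 gives the following comparison, with rounded exponents and logarithmic factors omitted.

| Missing probability at most | Length needed without Assumption 1 | Optimal length at ignorable laws under Assumption 1 |
|---|---|---|
| $N^{-0.050}$ | $N^{-0.050}$ | $N^{-0.251}$ |
| $N^{-0.111}$ | $N^{-0.111}$ | $N^{-0.371}$ |
| $N^{-0.208}$ | $N^{-0.208}$ | $N^{-0.500}$ |

## 7 Discussion

Under proportional hazards, arrival times identify the ATE even when the delay is outcome-dependent and its distribution is unknown. Uniform recovery is slow, and adaptive allocation cannot change the order of its exponent in Bondesson's class.

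The results have limits. They require continuous arrival times, whereas [1] counts delays in stages. The constants in the exponent of Theorem 2 are not matched. For arbitrary frailties the lower bound of Theorem 2 still applies, but the minimax estimation rate remains open: Theorem 1(c) controls the measure of $\mathcal C$ and not its diameter. We also make no claim of computational efficiency for Algorithm 1.

# Technical Appendix

## A Theoretical proofs

Let $\mathbb H=\{\operatorname{Re}z>0\}$. We usually work in one stratum, with true law $P$, mean $\mu=\mathbb E_PY$, and a compatible law $Q$. Write
$$F_Q(z)=\mathbb E_Qe^{-zU},\qquad G_Q(d)=Q(D>d)=F_Q(\Lambda_Q(d)),$$
$$\Delta=\Delta(Q)=(Q-P)\big[(Y-\mu)\mathbb 1(D>1)\big],\qquad\bar\sigma=\sigma+|\Delta|+4\sqrt\eta.$$

We use the two-constants theorem. If $f$ is analytic on $\mathbb H$, $|f|\le1$, and $|f|\le\delta\le1$ on an interval $J$, then $|f(z)|\le\delta^{\omega(z)}$. Here $\omega$ is the harmonic measure of $J$ in $\mathbb H\setminus J$. For $J=(0,1]$ and real $z\ge1$, $\omega(z)=\frac2\pi\arcsin(1/z)$.

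### A.1 Statistical reductions

**Lemma 1.** *Let $P\in\mathcal M\subset\mathcal P(L,\sigma)$. With probability at least $1-N^{-2}$, $P$ is compatible, and all compatible $Q,Q'$ and all $f\in\mathcal F$ satisfy*
$$|(Q-P)f|\le\sqrt{\eta Pf^2}+\sqrt{\eta Qf^2}+2\eta,\qquad\big|\sqrt{G_Q}-\sqrt{G_P}\big|\le2\sqrt\eta,\tag2$$
$$|\mathbb E_QY-\mu-\Delta|\le4\sqrt\eta,\qquad\mathbb E_Q(Y-\mu)^2\le\bar\sigma^2,\tag3$$
$$|\widehat\tau(Q)-\widehat\tau(Q')|\le C\max_j|\Delta_j(Q)-\Delta_j(Q')|+C\big(\sqrt{\eta\bar G}+\eta\big).\tag4$$
*Moreover, $\mathbb E(\widehat\tau(P)-\tau)^2\le C/N$.*

*Proof.* Outside an event of exponentially small probability, every stratum has at least $cN$ stage-1 subjects.

Discretize $m$ in steps of $1/N$, and $d$ in steps of probability at most $1/N$. This covers $\mathcal F$ by $O(N^2)$ bounded brackets, of $L^1$ width $O(1/N)$ and $L^2$ width $O(N^{-1/2})$. Bernstein's inequality and a union bound give, with probability $1-O(N^{-3})$,
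$$|\mathbb P_nf-Pf|\le C\sqrt{Pf^2\log N/N}+C\log N/N\qquad(f\in\mathcal F).$$
Thus $P$ is compatible, which gives the first part of (2). The second part follows from the first with $f=\mathbb 1(D>d)$. Taking $f=(Y-\mu)\mathbb 1(D\le1)$ gives (3).

Put $G=G_P(w_t)$. By (2),
$$G\cdot\mathbb E_Q[Y-\mu\mid D>w_t]=P[(Y-\mu)\mathbb 1(D>w_t)]+\Delta(Q)+O(\sqrt{\eta G}+\eta).$$
Under any design, the number of missing stage-$t$ outcomes in the stratum is dominated by a $\mathrm{Binomial}(N,G)$ variable. It is therefore at most $2NG+N\eta$ with probability $1-O(N^{-3})$. This proves (4).

Finally, the errors of $\widehat p(x)$, $\widehat p(s\mid a,x)$ and $\widehat\mu_j(P)$ are martingale sums of at most $N$ bounded terms, divided by counts of at least $cN$. This gives the mean square bound. ∎

By Chebyshev's inequality, $\mathcal C$ is honest for large $C_1$. Since $\Delta(P)=0$, the remaining upper bounds reduce to bounds on $\Delta(Q)$ on the event of Lemma 1.

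For lower bounds, a subject's *record* consists of $X$ and the observations under both arms, censored at time 1.

**Lemma 2.** *Suppose two laws have ATEs differing by $\delta$, and their distributions of $N$ records are within total variation $1/4$. Under any design, every estimator has risk at least $c\delta$ at one of them. Every interval honest at both has expected length at least $\delta/4$ at each.*

*Proof.* The data of any design can be simulated from the records. Le Cam's two-point bound gives the first claim. Under either law, the interval contains both ATEs with probability at least $1-2\alpha-1/4$. ∎

Take $Y(1)=\mathbb 1(S(1)=s_1)$ and $Y(0)=0$, with an independent admissible frailty. Perturbing a uniform $S(1)$ by $c/\sqrt N$ gives all the $N^{-1/2}$ lower bounds.

For the other lower bounds we construct two stratum laws. We use one or the other throughout arm 1, and use the first throughout arm 0. The arms are independent, and covariates and surrogates are uniform.

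### A.2 Proof of Theorem 1

**(a)** The function $F_P$ is a real-analytic diffeomorphism from $(0,\infty)$ onto $(0,1)$. Hence
$$u\mapsto\mathbb E_P\big[Y(1-e^{-UF_P^{-1}(u)})\big]$$
is real-analytic on $(0,1)$. At $u=G_P(d)$ it equals the observable quantity $\mathbb E[Y\mathbb 1(D\le d)]$. It is thus known on $(G_P(1),1)$, and therefore on $(0,1)$. Its limit at zero is $\mu$. The stratum means and the observed stratum frequencies determine $\tau$.

**(b)** Suppose that pairs $(P_N,Q_N)$ satisfy (2) and $|\Delta|\ge\varepsilon>0$ along a subsequence. By Montel's theorem, we may assume that $\mathbb Ee^{-zU}$ and $\mathbb E[Ye^{-zU}]$ converge locally uniformly on $\mathbb H$. Call the limits $F,K$ under $P_N$, and $\tilde F,\tilde K$ under $Q_N$. Then $F(1)=\tilde F(1)=:p$ and $\Delta\to\tilde K(1)-K(1)$. If $p=0$, this limit is zero, a contradiction.

If $p>0$, then $F$ is positive on $(0,\infty)$ by monotonicity and analyticity. Also $F'\le-L_0F$, and the same holds for $\tilde F$. So
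$$H=\tilde K\circ\tilde F^{-1}-K\circ F^{-1}$$
is analytic on $(0,pe^{L_0})$, and $|H(u)|\le u$.

For $u\in(p,pe^{L_0})$, choose $d_N$ with $G_{P_N}(d_N)=u$. By (2) and monotonicity, $\Lambda_{P_N}(d_N)\to F^{-1}(u)$ and $\Lambda_{Q_N}(d_N)\to\tilde F^{-1}(u)$. Applying (2) to $Y\mathbb 1(d_N<D\le1)$ gives $H(u)=\tilde K(1)-K(1)$. Hence $H$ is constant. Letting $u\to0$ shows that the constant is zero, again a contradiction. Lemma 1 now gives (b).

**(c)** Put $\ell=(\log N)^{1/4}/\log\log N$, $n=\lceil\sqrt{\log N}\rceil$ and $p=G_P(1)$. We show that all values $\Delta(Q)$ lie in at most $n$ intervals of length $Ce^{-\ell}$. By (4), $\mathcal C$ then lies in $n^{2|\mathcal X||\mathcal S|}$ intervals of length $Ce^{-\ell}$, which proves (c). The claim is immediate if $p<e^{-\ell}$, so assume $p\ge e^{-\ell}$.

*Step 1. An auxiliary polynomial.* The curve
$$\gamma_P(z)=\big(F_P(z),\tfrac12\mathbb E_P[Y(1-e^{-zU})]\big)$$
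maps $\mathbb H$ into the closed unit bidisc. Since $(n+1)^2>n^2$, there is a nonzero polynomial $R$, of degree at most $n$ in each variable, such that $R\circ\gamma_P$ vanishes to order $n^2$ at 1. Normalize the absolute values of its coefficients to sum to one. Schwarz's lemma gives $|R\circ\gamma_P|\le3^{-n^2}\le1/N$ on $[1/2,1]$.

*Step 2. Propagation along a compatible curve.* Let $J=[1-L_0/(8\ell),1]$. If $\Lambda_Q(d)\in J$, Jensen's inequality gives
$$G_Q(d)\le G_Q(1)^{\Lambda_Q(d)}\le(1+o(1))pe^{L_0/8}.$$
By (2), $G_P(d)<pe^{L_0/2}\le F_P(1/2)$, so $\Lambda_P(d)\ge1/2$. Also by (2), $\gamma_Q(\Lambda_Q(d))$ is within $C\sqrt\eta$ of $\gamma_P(\Lambda_P(d))$. Therefore $|R\circ\gamma_Q|\le1/N+Cn\sqrt\eta\le N^{-1/3}$ on $J$.

Consider the average over $q\in J$ of $\log|(z+q)/(z-q)|$. It is harmonic off $J$, vanishes on $\partial\mathbb H$, and is at most $C\log\ell$. For real $z\ge1$ it is at least $1/z$. So the harmonic measure of $J$ is at least $c/(z\log\ell)$, and
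$$|R(\gamma_Q(z))|\le\exp\{-c\log N/(\ell\log\ell)\}\qquad(1\le z\le C\ell).\tag5$$

*Step 3. Counting endpoints.* By Lagrange interpolation at $n+1$ equally spaced nodes, there is $u^*\in[e^{-\ell}/4,e^{-\ell}/2]$ such that $R(u^*,\cdot)$ has a coefficient of modulus at least $e^{-Cn\ell}$. This polynomial does not depend on $Q$. Let $y_i$ be its roots.

For some $z\in[1,C\ell]$ we have $\gamma_Q(z)=(u^*,y)$, and then $|2y-\mathbb E_QY|\le u^*$. If $|y-y_i|\ge e^{-\ell}$ for every $i$, then $|y-y_i|\ge e^{-\ell}(1+|y_i|)/3$. This gives $|R(u^*,y)|\ge e^{-Cn\ell}$, which contradicts (5) because $n\ell^2\log\ell=o(\log N)$. Hence $\mathbb E_QY$ is within $3e^{-\ell}$ of some $2\operatorname{Re}y_i$, and (3) proves the claim. ∎

### A.3 Proof of Theorem 2: upper bound

Call a domain $\Omega\subset\mathbb H$ *admissible* if it is simply connected, symmetric about the real axis, and contains $(0,\infty)$. By symmetry, it has a conformal map $\zeta$ onto $\mathbb H$ that takes $(0,\infty)$ increasingly onto itself. For $I=[v_0,v]\subset(0,\infty)$, put $d_\Omega(I)=\log\{\zeta(v)/\zeta(v_0)\}$.

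**Lemma 3.** *Let $\Omega_1,\Omega_2$ be admissible, and let $\Omega$ be the component of their intersection containing $(0,\infty)$. Then $\Omega$ is admissible, and for an absolute constant $C$,*
$$d_\Omega(I)+d_{\mathbb H}(I)\le d_{\Omega_1}(I)+d_{\Omega_2}(I)+C.$$

*Proof.* Components of an intersection of two simply connected plane domains are simply connected, so $\Omega$ is admissible.

Let $\operatorname{cap}(\Omega)$ be the infimum of $\int|\nabla u|^2$ over nonnegative Lipschitz $u$ that have compact support in $\Omega$ and equal 1 on $I$. This quantity is conformally invariant. The map $\log\zeta$ takes $\Omega$ to the strip $|\operatorname{Im}w|<\pi/2$, and $I$ to a real segment $I'$ of length $d=d_\Omega(I)$. We claim that
$$4d/\pi\le\operatorname{cap}(\Omega)\le4d/\pi+C.$$
The lower bound is Cauchy–Schwarz on vertical segments. For the upper bound, use $(1-|\operatorname{Im}w|/h)_+(1-\operatorname{dist}(\operatorname{Re}w,I'))_+$ and let $h\uparrow\pi/2$.

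Let $u_i$ be a test function for $\Omega_i$. Then $\min(u_1,u_2)$, restricted to $\Omega$, is a test function for $\Omega$, and $\max(u_1,u_2)$ is one for $\mathbb H$. Their energies sum to at most the sum of the energies of $u_1$ and $u_2$. Thus $\operatorname{cap}(\Omega)+\operatorname{cap}(\mathbb H)\le\operatorname{cap}(\Omega_1)+\operatorname{cap}(\Omega_2)$. ∎

Now let $P,Q\in\mathcal B(L,\sigma)$, with exponents $b_P,b_Q$ as in (1).

*Step 1. A common coordinate.* For distinct $z,z'\in\mathbb H$,
$$\frac{b(z)-b(z')}{z-z'}=\beta+\int\frac{t\,\Pi(dt)}{(z+t)(z'+t)}.$$
If $\operatorname{Im}z\cdot\operatorname{Im}z'\le0$, the integrand has positive real part. Otherwise its imaginary part has a fixed strict sign. The quotient therefore never vanishes, so $b$ is injective. Since $\operatorname{Re}b(z)\ge L\operatorname{Re}z$, the domain $b(\mathbb H)$ is admissible.

On $b_Q(\mathbb H)$ define
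$$g_Q(v)=\mathbb E_Q\big[(Y-\mu)e^{-Ub_Q^{-1}(v)}\big],$$
and define $g_P$ likewise. Both are bounded by $\bar\sigma$. For real arguments, Cauchy–Schwarz gives
$$|g(v)|\le\bar\sigma e^{-v/2},\qquad|g(v)-g(v')|\le\bar\sigma|e^{-v}-e^{-v'}|^{1/2}.\tag6$$

Let $\Omega$ be the domain of Lemma 3 for $b_P(\mathbb H)$ and $b_Q(\mathbb H)$. Put $v_0=b_P(1)$ and $\Phi=g_Q-g_P-\Delta$, so that $|\Phi|\le3\bar\sigma$ on $\Omega$.

For $v\in(0,v_0]$, choose $d$ with $G_P(d)=e^{-v}$, and write $G_Q(d)=e^{-v'}$. By (2) and (3),
$$|e^{-v}-e^{-v'}|\le4\sqrt\eta,\qquad|g_Q(v')-g_P(v)-\Delta|\le3\bar\sigma\sqrt\eta.$$
With (6), this gives $|\Phi|\le3\bar\sigma\eta^{1/4}$ on $(0,v_0]$.

*Step 2. Continuation.* By Cauchy–Schwarz and (2), we always have
$$|\Delta|\le2\bar\sigma(e^{-v_0/2}+\sqrt\eta).\tag7$$
Suppose that $e^{-v_0}\ge\eta^{1/4}$. Then $b_Q(1)=v_0+o(1)$ by (2). Since $b_Q'\ge L_0$, it follows that $b_Q^{-1}(v_0)\ge1/2$. Both inverses satisfy $b^{-1}(v)\le v/L$.

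Normalize the conformal map of $\Omega$ by $\zeta(v_0)=1$. For $v\ge v_0$, Lemma 3 gives
$$\zeta(v)\le C\cdot\frac vL\cdot\frac{2v}L\cdot\frac{v_0}v\le\frac{Cvv_0}{L^2}.$$
Apply the two-constants theorem to $\Phi\circ\zeta^{-1}/(3\bar\sigma)$, and use (6):
$$|\Delta|\le2\bar\sigma e^{-v/2}+3\bar\sigma\exp\Big(-\frac{cL^2\log N}{vv_0}\Big).$$

*Step 3. Conclusion.* Take $v=L\sqrt{\log N/v_0}$ if this is at least $v_0$. In all remaining cases, including $e^{-v_0}<\eta^{1/4}$, use (7). We obtain
$$|\Delta|\le C\bar\sigma\exp\Big[-c\min\Big\{\log N,\ v_0+L\sqrt{\log N/v_0}\Big\}\Big].$$
The minimum is always at least $(L^2\log N)^{1/3}$. If $v_0\in[V,4V]$, it is at least $c(V+L\sqrt{\log N/V})$. In both cases $\mathcal E\to\infty$, so the term $|\Delta|$ in $\bar\sigma$ can be absorbed. Thus $|\Delta|\le C(\sigma+\sqrt\eta)e^{-c\mathcal E}$, and Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 2: lower bound

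We choose two domains with narrow passages at different places. A function analytic on their intersection can be extremely small before both passages and much larger after them. We then split this function between the two models.

*Step 1. The domains.* Put $W=2V\ge2L$, $(t_1,t_2)=(1,7)$ and $\alpha_i=(1+t_i)W$. Define
$$b_i(z)=Lz+\frac{\alpha_iz}{z+t_i},\qquad v_0=b_i(1)=L+W.$$
With $y=z+t_i$, we have $b_i=\alpha_i-Lt_i+Ly-\alpha_it_i/y$. So $b_i$ maps $\{\operatorname{Re}z>-t_i\}$ conformally onto the domain $\Omega_i$ obtained by removing from $\mathbb C$ the two rays
$$\operatorname{Re}v=\alpha_i-Lt_i,\qquad|\operatorname{Im}v|\ge2\sqrt{L\alpha_it_i}.$$
The first pair of rays has real part at most $2W$. The second has real part at least $9W/2$.

Let $\zeta$ map $\Omega=\Omega_1\cap\Omega_2$ conformally onto $\mathbb H$, increasing on $\mathbb R$, with $\zeta(v_0)=1$. Put $y_i(v)=t_i+b_i^{-1}(v)$. The Schwarz–Pick lemma gives $\zeta'/\zeta\ge y_i'/y_i$ on $\mathbb R$. Directly from the definitions,
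$$y_1(v_0)=2,\qquad y_1(4W)\ge2W/L,\qquad y_2(4W)\le14,$$
and $y_2(v)\ge v/(2L)$ for $v\ge16W$. Using $i=1$ on $[v_0,4W]$ and $i=2$ afterwards, we get
$$\zeta(v)\ge\frac{Wv}{28L^2}>2\qquad(v\ge16W).\tag8$$

The segment $[0,v_0]$ is at distance at least $W/2$ from all four rays. For the first pair, use horizontal distance if $L\le W/4$, and vertical distance otherwise. Hence $\zeta'/\zeta\le4/W$ on this segment, and $\zeta(0)\ge e^{-6}$.

Choose an even integer $k\asymp\log N$ so that
$$B=\Big(\frac{\zeta-1}{\zeta+1}\Big)^k$$
is at most $N^{-2}$ on $[0,v_0]$. Note that $|B|\le1$ on $\Omega$ and $B\ge0$ on $\mathbb R$.

*Step 2. Splitting.* Work in $\operatorname{Re}v>-3W$. Put $r(v)=W^2/(v+4W)^2$ and $\Phi=Br$. Define
$$I_a(v)=\frac1{2\pi\mathrm i}\int_{a-\mathrm i\infty}^{a+\mathrm i\infty}\frac{\Phi(w)}{w-v}\,dw.$$
Set $\Phi_1=-I_{5W/2}$ on $\operatorname{Re}v>5W/2$, and $\Phi_2=-I_{4W}$ on $\operatorname{Re}v<4W$. Cauchy's formula gives $\Phi_1-\Phi_2=\Phi$ on the overlap. This identity extends each $\Phi_i$ analytically to $\Omega_i\cap\{\operatorname{Re}v>-3W\}$.

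On both contours $\int|\Phi|\le CW$. Thus $|\Phi_1|\le C$ for $\operatorname{Re}v\ge3W$, and $|\Phi_2|\le C$ for $\operatorname{Re}v\le3W$. By the identity, both are bounded by $C$ throughout their domains. Both are real on the real axis.

*Step 3. Signed measures.* Put $m_i(v)=e^{-v}r(v)\Phi_i(v)$ and
$$\Psi_i(z)=e^{Lz}m_i(b_i(z))\,b_i'(z).$$
On $\operatorname{Re}z\ge-1/2$ we have
$$\operatorname{Re}(b_i-Lz)\ge-2W,\qquad|b_i-Lz|\le8W,\qquad|b_i'|\le9W.$$
Consequently $\operatorname{Re}b_i>-3W$ and $|b_i+4W|\ge cL(1+|z|)$. It follows that $|\Psi_i(z)|\le Ce^{3W}(1+|z|)^{-2}$.

By inversion on the line $\operatorname{Re}z=-1/2$, $\Psi_i$ is the Laplace transform of a real function $\psi_i$ on $[0,\infty)$ with $|\psi_i(u)|\le Ce^{3W}e^{-u/2}$. Define $\nu_i(du)=\psi_i(u-L)\,du/u$ on $[L,\infty)$. Integrating in $z$ gives
$$\int e^{-uz}\nu_i(du)=\int_{b_i(z)}^\infty m_i(v)\,dv\qquad(z\ge0).\tag9$$

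*Step 4. Frailties.* Let $\varphi(v)=v+Lv/(v+L/2)$. The equation $b_i(z)=-L/2$ has two roots, $-q_1\in(-1/2,0)$ and $-q_2<-t_i$. Partial fractions give
$$\varphi(b_i(z))=Lz+\frac{\alpha_iz}{z+t_i}+\sum_{l=1}^2\frac{\rho_l}{q_l}\frac z{z+q_l},\qquad\rho_l=\frac{L^2}{2b_i'(-q_l)}>0.$$
This has the form (1). It is the exponent of a frailty $U_i$ such that $U_i-L$ is compound Poisson. The total jump rate is $\alpha_i+L\le9W$, and the Lévy density is at least $L^2e^{-u/2}/(18W)$.

Considering a single jump shows that the law of $U_i-L$ dominates $ce^{-10W}e^{-u/2}du$. So, with $\varepsilon=ce^{-13W}\le1$, the density $\theta_i$ of $\varepsilon\nu_i$ with respect to the law of $U_i$ satisfies $|\theta_i|\le1$.

*Step 5. The two laws.* In model $i$, take
$$\Lambda_i(d)=b_i^{-1}(v_0d),\qquad Y=\tfrac12+\sigma\xi,$$
where $\xi=\pm1$ and $\mathbb E[\xi\mid U_i]=\theta_i(U_i)$. Both models have $\mathbb P(D>d)=e^{-\varphi(v_0d)}$, and $\varphi(v_0)\in[2V,4V]$. They therefore belong to $\mathcal B(L,\sigma,V)$.

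By (9), $\mathbb E[\xi\mathbb 1(D>d)]=\varepsilon\int_{v_0d}^\infty m_i$. Since $m_1-m_2=e^{-v}r^2B\ge0$, the laws of one record differ in total variation by
$$\frac\varepsilon2\int_0^{v_0}e^{-v}r^2B\,dv\le N^{-2}.$$
The means differ by $\sigma\varepsilon\int_0^\infty e^{-v}r^2B\,dv$.

Take $\ell=16W+L\sqrt{k/W}\asymp\mathcal E$. On $[\ell,\ell+1]$, (8) gives $B\ge e^{-4k/\zeta}\ge e^{-112\ell}$. The means thus differ by at least $c\sigma e^{-C\mathcal E}$, and Lemma 2 applies. For $\mathcal B(L,\sigma)$, choose $V=(L^2\log N)^{1/3}$. ∎

### A.5 Proof of Theorem 3

Write $\kappa=\kappa(L/\log N)\le2$.

**Lemma 4.** *Let $h(z)=\int e^{-uz}\nu(du)$, where $\nu$ is a signed measure on $[L,\infty)$ of total variation at most $K$. If $|h(z)-h(1)|\le KN^{-1/2}e^{-Lz/2}$ on $[0,1]$, then*
$$|h(1)|\le CK(\log N)^2N^{-\kappa/2}.$$

*Proof.* Take $K=1$. Put $\delta=1/\log N$, $l=1-\delta$ and $g(z)=h(z)-h(z+\delta)$. Then $|g(z)|\le e^{-L\operatorname{Re}z}$ on $\mathbb H$, and $|g(z)|\le2N^{-1/2}e^{-Lz/2}$ on $[0,l]$. On $\mathbb H\setminus(0,l]$, consider
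$$\log\frac{|g(z)|}2+\frac L2\operatorname{Re}\big(z+\sqrt{z^2-l^2}\big)+\frac{\log N}\pi\operatorname{Re}\arcsin\frac lz.$$
This function is subharmonic and bounded above. Its boundary values are nonpositive, except possibly at $0$ and $\infty$. It is therefore nonpositive.

At $z=l/\sin\phi$ we have $z+\sqrt{z^2-l^2}=l\cot(\phi/2)$. Hence $|g(z)|\le2N^{-l\kappa/2}\le2eN^{-\kappa/2}$ for all $z\ge1$. Sum over $z=1+i\delta$ for $0\le i<\lceil(\log N)^2/L\rceil$. The remaining value of $h$ is at most $1/N$ in modulus. ∎

**Upper bound.** Let $P$ be ignorable, and put $h(z)=\mathbb E_Q[(Y-\mu)e^{-zU}]$. Then $h(1)=\Delta$. For $z=\Lambda_Q(d)$ and $f=(Y-\mu)\mathbb 1(d<D\le1)$, we have $h(z)-h(1)=(Q-P)f$. By (2) and (3),
$$Qf^2\le\bar\sigma^2e^{-Lz},\qquad Pf^2\le\sigma^2G_P(d)\le\sigma^2(e^{-Lz/2}+2\sqrt\eta)^2.$$
So Lemma 4 applies with $K=4(\bar\sigma+\sqrt\eta\,e^{L/2})\log N$.

The definition of $\kappa$ gives $\kappa\log N-L\ge c\sqrt{\log N}-L_0$. Thus $e^{L/2}N^{-\kappa/2}$ decays faster than any power of $\log N$. Absorbing the term $|\Delta|$ in $\bar\sigma$, we get
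$$|\Delta|\le C(\log N)^3\sigma N^{-\kappa/2}+o(N^{-1/2}).\tag{10}$$
Lemma 1 gives the upper bound in (a).

If the baseline is known, restrict $\mathcal M$ to that baseline and let $h$ be the difference of the transforms under $Q$ and $P$. Then $Pf^2\le\sigma^2e^{-Lz}$, so (10) holds without ignorability. This proves the comparison made after Theorem 2.

**Part (b).** By (4) and (10), $\sup_Q|\widehat\tau(Q)-\widehat\tau(P)|=o_p(N^{-1/2})$. In each stratum, the imputation errors under $P$ form a martingale sum with variance at most $N\bar G=o(N)$. Hence $\widehat\tau(P)-\widehat\tau_{\rm full}=o_p(N^{-1/2})$.

Under the convergence condition, all counts divided by $N$ converge to positive constants. The error of $\widehat\tau_{\rm full}$ is then asymptotically a sum of three orthogonal martingales with bounded increments. They come from $X$, from $S$ given $(A,X)$, and from $Y$ given $(A,X,S)$. Their limiting variances are the three terms of $\mathbb V$, and the martingale central limit theorem applies.

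**Lower bound.** We may assume $L\le(2/\pi)\log N$, since otherwise $\kappa>1$ and the $N^{-1/2}$ bound suffices.

*Step 1. A potential.* Put $M=\frac12\log N+5\log\log N$ and $k=2M/\pi\ge L/2$. For $0<q<1$, define
$$\varrho(q)=\frac{k/q-Lq/2}{\pi\sqrt{1-q^2}}>0,\qquad\mathfrak g(z,q)=\log\Big|\frac{z+q}{z-q}\Big|.$$
Then
$$\mathcal W(z):=\int_0^1\mathfrak g(z,q)\varrho(q)\,dq=\begin{cases}k\arcsin(1/z)-\frac L2\big(z-\sqrt{z^2-1}\big),&z\ge1,\\ M-Lz/2,&0<z\le1.\end{cases}$$
For $z>1$, expand the logarithm in powers of $q/z$ and use the Wallis integrals. The second formula follows by analytic continuation and taking real parts on the slit $(0,1]$.

*Step 2. A Blaschke product.* Define $q_i$ by $\int_{q_i}^1\varrho=i$ for $i\ge0$. Since $\sum_{i\ge1}q_i\le\int q\varrho<\infty$, the product
$$B(z)=\prod_{i\ge1}\frac{z-q_i}{z+q_i}$$
converges on $\mathbb H$. For $z\ge1$, $\mathfrak g(z,\cdot)$ is increasing, so $B(z)\ge e^{-\mathcal W(z)}$.

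For $0<z\le1$, $\mathfrak g(z,\cdot)$ increases up to $z$ and decreases afterwards. Compare the integral over each cell $[q_i,q_{i-1}]$ with the value at its endpoint nearer to $z$. This shows that $-\log|B(z)|$ is at least $\mathcal W(z)$ minus the integral over one cell containing $z$.

That cell has $\varrho$-mass one. By Jensen's inequality, its contribution is at most
$$4\log\Big\{1+\int_0^1(e^{\mathfrak g/4}-1)\varrho\,dq\Big\}\le4\log(1+Ck).$$
For the last bound, rescale $q$ by $z$ on $q\le1/2$. On $q\ge1/2$, use that $|z-q|^{-1/4}(1-q)^{-1/2}$ has bounded integral. Therefore
$$|B(z)|\le\frac{Ce^{Lz/2}}{\sqrt N\log N}\qquad(0<z\le1).\tag{11}$$

*Step 3. The two laws.* By the Paley–Wiener theorem, $B(z)/(1+z)$ is the Laplace transform of a real function $\psi$ with $\|\psi\|_2^2\le1/2$. Put $\nu(du)=\psi(u-L)\,du/u$ on $[L,\infty)$. Then $\|\nu\|\le(2L)^{-1/2}$ and
$$m(z):=\int ue^{-uz}\nu(du)=\frac{e^{-Lz}B(z)}{1+z}.$$

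Let $c_0=\sqrt{L_0/2}$, so that $c_0\|\nu\|\le1/2$. Give $U$ the law $c_0|\nu|+(1-c_0\|\nu\|)\delta_L$. Take $\Lambda(d)=d$ and $Y=\frac12+\sigma\xi$ with $\xi=\pm1$.

Under the first law, $\xi$ is an independent fair sign, so this law is ignorable. Under the second, $\mathbb E[\xi\mid U]$ is the density of $c_0\nu$ with respect to the law of $U$.

The common density of $D$ at $z\in(0,1]$ is at least $(L/2)e^{-Lz}$. By (11), the $\chi^2$ divergence for one record is at most
$$C\int_0^1e^{-Lz}B(z)^2\,dz=o(1/N).$$

The means differ by $c_0\sigma\int_0^\infty m$. Let $z_0=1/\sin\phi$, where $\phi$ attains the minimum defining $\kappa$. Then $z_0\le C\log N$, and
$$Lz_0+\mathcal W(z_0)=\frac L2\cot\frac\phi2+k\phi\le\frac\kappa2\log N+5\log\log N.$$
Since $B$ is positive and increasing on $[1,\infty)$, this bound and (11) give
$$\int_0^\infty m\ge(\log N)^{-C}N^{-\kappa/2}-N^{-1/2}.$$
If the first term is at least twice the second, apply Lemma 2. Otherwise the $N^{-1/2}$ lower bound already proves the claim. ∎
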